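# No Free Lunch From Random Feature Ensembles at Finite Size: Sharp Bounds on Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A budget of $M$ random features can be spent on one ridge regression model or divided among $K$ models of width $N=M/K$. Ruben et al. (2025) showed that, at optimal ridge, a deterministic approximation to the test risk always favors fewer and wider models. We prove a version of this theorem for the expected risk itself. The features are Gaussian, while the kernel, training set, target and test distribution are arbitrary.

Let $D$ be the degrees of freedom of one member, and suppose that $N-D$ exceeds an absolute constant. For $K\ge3$, the largest factor by which an ensemble can outperform the optimally tuned single model is
$$1+\Theta\!\left(\frac{K}{N-D}+\frac{K}{D+\sqrt{K(N-D)}}\right),$$
with absolute constants in both directions. An explicit condition guarantees that the single model is strictly better. For overparameterized ensembles, the worst-case advantage vanishes exactly when $K=o(\sqrt M)$. We also extend the comparison to members with different widths, ridges, weights and training sets.

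## 1. Introduction

Averaging independently trained predictors reduces variance, but every added predictor consumes parameters that could have gone to a larger model. Random-feature ridge regression (RFRR; Rahimi & Recht, 2007) is simple enough for this trade-off to be analyzed. Simon et al. (2023) showed that the deterministic equivalent risk of one RFRR model decreases with width when the ridge is tuned. Ruben et al. (2025, Theorem 5.1) then proved a "no free lunch" theorem: at fixed total feature count, the tuned deterministic equivalent risk increases with the number of members.

That theorem compares two approximate formulas, both derived by treating the data and the features as Gaussian. Finite-size guarantees for the formula exist for a single model under concentration assumptions (Defilippis et al., 2024). Ruben et al. point out that the corresponding guarantee for ensembles was missing.

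Other results allow general data but do not settle the comparison.

- Jacot et al. (2020) bound the bias and variance of a Gaussian RFRR model on a fixed dataset. Their errors are additive, with constants that diverge at small ridge.
- Patil & LeJeune (2024) decompose the risk of sketched ridge ensembles in a proportional limit.
- Dern et al. (2025) show, for more general features, that overparameterized ensembles with little or no ridge are close to single models.

The difficulty is that an ensemble suppresses variance by a factor $K$ and does not suppress finite-width bias at all. An error that is negligible for one member can therefore decide which design has lower risk.

In this work, we compare the expected risks directly. We determine their ratio up to an error that is uniform over datasets, spectra, targets and ridges (Theorem 4.1). This gives a strict finite-size no-free-lunch inequality under an explicit condition, and a bound on the advantage of an ensemble when that condition fails. We show that the bound has the optimal order jointly in ensemble size, width and degrees of freedom (Theorem 4.5). Finally, we remove the assumption of statistically homogeneous members, which Ruben et al. identify as an important limitation (Theorem 5.1).

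## 2. Preliminaries

### 2.1 Random Features and the Gram Spectrum

**Gaussian features.** Let $H(x,x')=\sum_t\theta_t(x)\theta_t(x')$ be a kernel. A model of width $N$ uses features $\psi(x)=Z\theta(x)\in\mathbb R^N$, where $Z$ has independent standard Gaussian entries. This is the feature model of Ruben et al. We make no distributional assumption on $\theta(x)$.

**RFRR ensembles.** Fix any training set $\{(x_p,y_p)\}_{p=1}^P$. For $\lambda>0$, the RFRR predictor is
$$\hat f_{N,\lambda}(x)=\psi(x)^\top\Big(N\lambda I+\sum_p\psi(x_p)\psi(x_p)^\top\Big)^{-1}\sum_p y_p\psi(x_p).$$
An ensemble averages $K$ copies $\hat f^1,\dots,\hat f^K$ with independent features.

**The kernel predictor.** Write $\mathbf H=[H(x_p,x_{p'})]$ for the Gram matrix, $\eta_1,\dots,\eta_r$ for its positive eigenvalues, and $k_x=[H(x,x_p)]_p$. Kernel ridge regression with ridge $\kappa$ is
$$f_\kappa(x)=k_x^\top(\mathbf H+\kappa)^{-1}y.$$

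**Test risk.** Let $\mu$ be any test distribution with $\int H(x,x)\,d\mu<\infty$, and let $f_*\in L^2(\mu)$ be any target. Define
$$R^K(N,\lambda)=\mathbb E\Big\|\frac1K\sum_{k=1}^K\hat f^k-f_*\Big\|_\mu^2,\qquad R^K_*(N)=\inf_{\lambda>0}R^K(N,\lambda).$$
The expectation is over the features only. The training set need not be related to $\mu$ or $f_*$, so label noise, misspecification and distribution shift are all allowed. We omit the irreducible test noise, since adding it only moves risk ratios toward one.

### 2.2 Degrees of Freedom

Let $\mathrm{df}_n(\kappa)=\sum_i\eta_i^n/(\eta_i+\kappa)^n$. The *effective ridge* of a model (Jacot et al., 2020) is the unique $\kappa>0$ satisfying
$$\lambda=\kappa\big(1-\mathrm{df}_1(\kappa)/N\big).\tag{1}$$
Its *degrees of freedom* and *spare width* are
$$D=\mathrm{df}_2(\kappa),\qquad \nu=N-D.$$
Note that $\nu\ge\max(N-P,\ N\lambda/\kappa)$.

Throughout, $c$, $C$, $\nu_0$ and the constants in $O(\cdot)$ are positive absolute constants. The values of $c$ and $C$ may change between occurrences.

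## 3. Finite-Size Error for Random Feature Ensembles

Write $\bar f=\mathbb E\hat f_{N,\lambda}$ and $\mathrm{Var}_z=\mathbb E\|\hat f_{N,\lambda}-\bar f\|_\mu^2$. Independence of the members gives the exact decomposition
$$R^K(N,\lambda)=\|\bar f-f_*\|_\mu^2+\frac1K\mathrm{Var}_z.\tag{2}$$
Both the variance and the finite-width bias are governed by
$$\Gamma_\kappa(x)=\big[H(x,x)-k_x^\top(\mathbf H+2\kappa)(\mathbf H+\kappa)^{-2}k_x\big]\,y^\top\mathbf H(\mathbf H+\kappa)^{-2}y+\big[\kappa\,k_x^\top(\mathbf H+\kappa)^{-2}y\big]^2 .$$
At fixed $\kappa$, this quantity does not depend on the width.

**Proposition 3.1.** *If $\nu\ge\nu_0$, then at every input $x$,*
$$|\bar f(x)-f_\kappa(x)|\le\frac{C\sqrt{\Gamma_\kappa(x)}}{\nu},\qquad \operatorname{Var}\hat f_{N,\lambda}(x)=\frac{\Gamma_\kappa(x)}{\nu}\big(1+O(\nu^{-1/2})\big).$$

The proof is in Appendix A. The ensemble variance is therefore approximately proportional to $1/(K\nu)=1/(M-KD)$, so each member costs an overhead of $D$ features. In addition, the squared finite-width bias is at most $C/\nu$ times the variance of one member. This second fact makes our results uniform over targets.

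## 4. No Free Lunch at Finite Size

We compare an ensemble with one that has fewer, wider members. Following Simon et al. (2023) and Ruben et al. (2025), we give the wider members the same effective ridge.

**Theorem 4.1 (No free lunch at finite size).** *Let $K'<K$ and $KN=K'N'=M$. Fix $\lambda>0$, let $\kappa,D,\nu$ correspond to $(N,\lambda)$, and assume $\nu\ge\nu_0$. Put*
$$\lambda'=\kappa\big(1-\mathrm{df}_1(\kappa)/N'\big),\qquad R=R^K(N,\lambda),\qquad R'=R^{K'}(N',\lambda'),$$
$$g=\frac{(K-K')D}{M-K'D},\qquad s=\frac{\mathrm{Var}_z}{KR}\in[0,1],\qquad\delta=\frac K\nu,$$
*with $s=0$ if $R=0$. Then*
$$\big|R'-(1-gs)R\big|\le C\big(\sqrt{\delta s}+\delta s\big)R.\tag{3}$$
*In particular:*

*(a) For every target, $R^{K'}_*(N')\le R'\le(1+C\Delta)R$, where*
$$\Delta=\frac K\nu+\frac{K}{(1-K'/K)D+\sqrt{K\nu}}\ \le\ \delta+\sqrt\delta.\tag{4}$$

*(b) If $g^2s\ge C\delta$, then $R^{K'}_*(N')\le R'\le(1-gs/2)R<R$.*

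The proof is in Appendix B.

*Remark 4.2.* Here $s$ is the share of the ensemble's risk due to variance, and $g$ is the fraction of that variance removed by widening. For fixed $K$, part (b) applies at all large $\nu$ whenever $s$ and $D/N$ stay bounded away from zero. The ridge $\lambda'$ is computed from $\lambda$ and the training inputs, without labels or test data.

*Remark 4.3.* The theorem of Ruben et al. corresponds to the main term of (3). In their notation, and at fixed renormalized ridge, their variance formula rearranges to a constant times $1/(N-\bar D)$, where
$$\bar D=\mathrm{Df}_2+\frac{(\mathrm{Df}_1-\mathrm{Df}_2)^2}{P-\mathrm{Df}_2}.$$
The ratio of their approximate risks is thus exactly of the form $1-gs$. Equation (3) shows how accurately this relation holds for the true risk on each individual dataset.

*Remark 4.4.* Since $\delta s=\mathrm{Var}_z/(\nu R)$, the relative error in (3) is $O(\nu^{-1/2})$ for arbitrarily large $K$ whenever $\mathrm{Var}_z=O(R)$.

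The term $\Delta$ cannot be removed, and its order cannot be improved.

**Theorem 4.5 (Sharpness).** *Let $K\ge2$, $N$ and $d\ge0$ be integers with $N-d\ge\nu_0+1$. If $K=2$, assume also that $d+1\le2N/3$. There exist a learning problem with $P=d+2$ and a ridge $\lambda>0$ such that $d\le D\le d+1$ and*
$$R^1_*(KN)\ \ge\ (1+c\Delta)\,R^K(N,\lambda)>0,$$
*where $\Delta$ is given by (4) with $K'=1$.*

The construction, in Appendix C, uses a linear kernel and two test points. The mean of a narrow model lies slightly off the path $\kappa\mapsto f_\kappa$, and no ridge lets the wide model reproduce this displacement. We place the target in the direction of the displacement. Together, Theorems 4.1 and 4.5 give the worst-case factor stated in the abstract.

## 5. No Free Lunch from Heterogeneous Ensembles

Now let member $k$ have its own training set $\mathcal D_k$, width $N_k$ and ridge $\lambda_k$, with corresponding $\kappa_k,D_k,\nu_k$. The ensemble predicts $\sum_k\omega_k\hat f^k$, where the $\omega_k$ are any real weights that do not depend on the features. This covers bagging and members trained on different subtasks.

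Define the *merged model* as follows. Draw one set of $M=\sum_kN_k$ features. For each $k$, fit it to $\mathcal D_k$ at effective ridge $\kappa_k$, and add the resulting readout vectors with weights $\omega_k$. The result is one model with $M$ learned parameters.

**Theorem 5.1 (Sharing features versus splitting them).** *Assume $\min_k\nu_k\ge\nu_0$. Let $R$ and $R'$ be the risks of the ensemble and the merged model, and let $s$ be the share of $R$ due to variance. Put*
$$g=1-\sum_k\frac{N_k-D_k}{M-D_k}\ge0,\qquad\delta=\sum_k\frac1{\nu_k}.$$
*Then*
$$R'\le\big(1-gs+C(\sqrt{\delta s}+\delta s)\big)R.$$
*In particular, $R'\le(1-gs/2)R$ if $g^2s\ge C\delta$.*

The proof is in Appendix B.

*Remark 5.2.* Suppose the members share a training set and an effective ridge, and $\sum_k\omega_k=1$. Then the merged model is ordinary RFRR of width $M$, whatever the widths and weights. With unequal effective ridges, the merged model cannot in general be replaced by a single ridge fit (Appendix D).

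## 6. Near-Optimality Conditions for RFRR Ensembles

A lower bound on $\nu$ that holds at every ridge turns Theorem 4.1 into a comparison of two tuned risks. We give one in each regime. The proofs are in Appendix B.

### 6.1 Overparameterized Ensembles

**Corollary 6.1.** *Let $K\ge2$ and $N\ge\max(2P,C)$. Then*
$$\Big(1-\frac PN-C\sqrt{\frac KN}\Big)R^K_*(N)\ \le\ R^1_*(KN)\ \le\ \Big(1+C\sqrt{\frac KN}+C\frac KN\Big)R^K_*(N).$$
*Some problem with $P=2$ attains the upper bound up to the value of $C$.*

Ensembles with $N\gg\max(P,K)$ are therefore near-optimal on every task. The corresponding expansion of Ruben et al. requires a small ridge to be near-optimal, and that condition is not needed here.

Under their joint scaling $N\sim M^\ell$, $K\sim M^{1-\ell}$, we have $K/N\sim M^{1-2\ell}$. The worst-case ratio $R^1_*/R^K_*$ thus has a transition at $\ell=1/2$:

- for $\ell>1/2$ it tends to one;
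- for $\ell=1/2$ it stays bounded, and bounded away from one;
- for $0<\ell<1/2$ it grows like $M^{1-2\ell}$.

### 6.2 Underparameterized Ensembles

**Corollary 6.2.** *Order the $\eta_i$ decreasingly. Suppose that $2N\le r$, $\eta_{\lceil N/2\rceil}\le L\eta_{2N}$ and $N\ge(2L+2)\nu_0$. If $K'<K$ and $K'N'=KN$, then*
$$R^{K'}_*(N')\le\Big(1+C\sqrt{\frac{LK}N}+C\frac{LK}N\Big)R^K_*(N).$$

For a power-law Gram spectrum $\eta_i\asymp\eta_1i^{-\alpha}$, the number $L$ does not grow with $N$. No source condition on the target is required.

## 7. Discussion

Exchanging the roles of features and samples turns an RFRR ensemble into a divide-and-conquer ridge estimator. Square-root thresholds on the number of averaged estimators are familiar in that literature (Zhang et al., 2013). Rosenblatt & Nadler (2016) also noted that higher-order terms can favor averaged ridge over centralized ridge. Theorem 4.5 allows the centralized model to retune its ridge optimally and identifies the dependence on $D$. Under the same exchange, Proposition 3.1 is related to the multiplicative ridge approximations of Cheng & Montanari (2024).

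Our results have several limits.

- They concern risk averaged over the features and require $\nu\ge\nu_0$. We have not optimized the constants.
- Sharpness is proved for $K'=1$, with an adversarial target and test distribution. It does not imply that typical tasks favor ensembles.
- The features are Gaussian. Some assumption on them is necessary, since for general features an ensemble can gain a factor approaching $K^2$ at any width (Appendix D). We do not know whether ReLU features obey (4).

## 8. Conclusion

For Gaussian features, the no-free-lunch principle holds for the expected test risk on arbitrary data, up to a finite-size term whose worst-case order we have determined. Splitting a feature budget costs $D$ features per additional member. It can pay off only through finite-size corrections, and when the cost exceeds those corrections the wider model is strictly better.

## Appendix A. Proof of Proposition 3.1

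We diagonalize the Gram matrix and remove eigendirections, as in Jacot et al. (2020). We then use Gaussian integration by parts, a standard tool for resolvents (Pastur & Shcherbina, 2011). Below, $\|\cdot\|$ is the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

### A.1 Reduction to a Random Matrix

The case $r=0$ is trivial, so let $r\ge1$. Let $u_i$ be orthonormal eigenvectors of $\mathbf H$ for the $\eta_i$. The vectors $z_i=\eta_i^{-1/2}\sum_pu_{ip}\psi(x_p)$ are independent $\mathcal N(0,I_N)$. Gaussian conditioning gives
$$\psi(x)=\sum_{i=0}^rb_iz_i,\qquad b_i=\frac{u_i^\top k_x}{\sqrt{\eta_i}}\ \ (i\ge1),\qquad\sum_{i=0}^rb_i^2=H(x,x),$$
where $z_0$ is a further independent standard Gaussian vector. Set $\eta_0=0$, $v_0=0$ and
$$t_i=\frac{\eta_i}\kappa,\qquad h_i=\frac{t_i}{1+t_i},\qquad a_i=\frac{b_i}{1+t_i},\qquad v_i=\frac{\sqrt{\eta_i}\,u_i^\top y}{\eta_i+\kappa}.$$
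By (1), $\epsilon:=N\lambda/\kappa=N-\sum_ih_i>0$. Define the symmetric matrix
$$T_{ij}=(1+t_i)(1+t_j)\Big[z_i^\top\Big(\epsilon I+\sum_lt_lz_lz_l^\top\Big)^{-1}z_j-\frac{\mathbf 1_{i=j}}{1+t_i}\Big].$$
Substituting, and using $k_x\in\operatorname{range}\mathbf H$, we obtain
$$\hat f_{N,\lambda}(x)-f_\kappa(x)=a^\top Tv,\qquad\Gamma_\kappa(x)=\|a\|^2\|v\|^2+(a^\top v)^2.\tag{A.1}$$

**Lemma A.1.** *If $\nu\ge\nu_0$ and $i\ne j$, then $\mathbb ET_{ii}=O(1/\nu)$. Moreover, up to errors $O(\nu^{-3/2})$,*
$$\mathbb ET_{ii}^2=\frac2\nu,\qquad\mathbb ET_{ij}^2=\frac1\nu,\qquad\mathbb ET_{ii}T_{jj}=0,\qquad\mathbb ET_{jj}-\mathbb ET_{ii}=\frac{h_i-h_j}\nu.$$

*Proof of Proposition 3.1.* Replacing $z_i$ by $-z_i$ changes the sign of the off-diagonal entries in row and column $i$, and of no other entry. The entries $T_{ij}$ with $i<j$ are therefore centered, mutually uncorrelated, and uncorrelated with the diagonal. Hence
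$$\bar f(x)-f_\kappa(x)=\sum_ia_iv_i\,\mathbb ET_{ii}=O\big(\|a\|\|v\|/\nu\big),\tag{A.2}$$
$$\mathbb E(a^\top Tv)^2=\sum_{i,j}a_iv_ia_jv_j\,\mathbb ET_{ii}T_{jj}+\sum_{i<j}(a_iv_j+a_jv_i)^2\,\mathbb ET_{ij}^2.$$
The main terms of Lemma A.1 sum to $\Gamma_\kappa(x)/\nu$. By Cauchy–Schwarz, the errors sum to $O(\nu^{-3/2}\|a\|^2\|v\|^2)$. Subtracting the square of (A.2) gives the variance. ∎

### A.2 Trace Estimates

Fix $i\ne j$. In the rest of this appendix, sums over $l$ omit $i$ and $j$. Put
$$A=\epsilon I+\sum_lt_lz_lz_l^\top,\qquad G=A^{-1},\qquad m_n=\operatorname{tr}G^n,\qquad Y=[z_i,z_j],\qquad Q=Y^\top GY.$$

**Lemma A.2.** *If $\nu\ge\nu_0$, then*
$$\|m_1-1\|_8+\|m_2\|_4\le C/\nu,\qquad\mathbb Em_2=1/\nu+O(\nu^{-2}),\qquad\|\operatorname{tr}Q^{-1}\|_4\le C.$$

*Proof.* Define
$$q_{ln}=t_lz_l^\top G^nz_l,\qquad U_n=\sum_lh_lq_{ln},\qquad\tau=h_i+h_j\in[0,2].$$
Then $0\le q_{l1}\le1$ and $\sum_lq_{ln}=m_{n-1}-\epsilon m_n$, where $m_0=N$. In particular $0\le U_n\le m_{n-1}$.

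The key quantity is
$$\hat\nu=\epsilon+\sum_lh_l(1-q_{l1})=N-\tau-\sum_lh_lq_{l1}.$$
Since $\sum_lh_lq_{l1}\le\frac12\sum_l(h_l^2+q_{l1}^2)\le\frac12(D+N)$, we have the deterministic bound
$$\hat\nu\ge\nu/2-2\ge\nu/3.\tag{A.3}$$

**Step 1: integration by parts.** Let $\partial_{ln}=(G^nz_l)\cdot\nabla_{z_l}$ and $\mathcal L_n=\sum_lh_l\partial_{ln}$. Differentiating the inverse gives $\partial_{ln}m_p=-2p\,q_{l,p+n+1}$ and
$$\operatorname{div}_{z_l}(Gz_l)=m_1(1-q_{l1})-q_{l2},$$
$$\operatorname{div}_{z_l}(G^2z_l)=m_2(1-q_{l1})-m_1q_{l2}-2q_{l3}.$$
Let $F$ be a $C^1$ function of the $z_l$ whose value and gradient are polynomially bounded. Gaussian integration by parts, multiplied by $h_l=(1-h_l)t_l$, reads
$$(1-h_l)\,\mathbb E[Fq_{ln}]=h_l\,\mathbb E\big[F\operatorname{div}_{z_l}(G^nz_l)+\partial_{ln}F\big].$$
For $n=1$ this rearranges to
$$\mathbb E\big[F\{h_l-q_{l1}+(m_1-1)h_l(1-q_{l1})\}\big]=h_l\,\mathbb E[Fq_{l2}-\partial_{l1}F].\tag{A.4}$$
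Sum (A.4) over $l$, using $\sum_l(h_l-q_{l1})=\epsilon(m_1-1)-\tau$. Also sum the identity for $n=2$, using $\sum_lq_{l2}=m_1-\epsilon m_2$. The results are
$$\mathbb E[F(m_1-1)\hat\nu]=\mathbb E[F(\tau+U_2)-\mathcal L_1F],\tag{A.5}$$
$$\mathbb E[Fm_2\hat\nu]=\mathbb E\big[F\{m_1+(m_1-1)U_2+2U_3\}-\mathcal L_2F\big].\tag{A.6}$$
We also have $|\mathcal L_1m_1|\le2m_2$ and $|\mathcal L_2m_2|\le4m_4\le4m_2^2$.

**Step 2: a weight for the inverse moment.** Let
$$W(A)=\mathbb E_Y\big(\operatorname{tr}(Y^\top A^{-1}Y)^{-1}\big)^4.$$
The integrand is at most $\|A\|^4(\operatorname{tr}(Y^\top Y)^{-1})^4$. This is integrable for $N\ge10$, because each diagonal entry of $(Y^\top Y)^{-1}$ has the law of $1/\chi^2_{N-1}$.

The integrand is increasing in $A$ in the Loewner order and homogeneous of degree four. Its derivative in any direction $\dot A$ with $-\gamma A\preceq\dot A\preceq\gamma A$ is therefore at most $4\gamma$ times its value, in absolute value. By dominated convergence, $W$ is $C^1$ and obeys the same bound. Since $A\succeq\epsilon I$, both $W$ and its gradient are polynomially bounded in the $z_l$.

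Now $\mathcal L_nA=G^nB+BG^n$, where $B=\sum_lh_lt_lz_lz_l^\top$ satisfies $0\preceq B\preceq A$. Thus $\|G^{1/2}(\mathcal L_nA)G^{1/2}\|\le2\|G\|^n\le2m_n$, and
$$|\mathcal L_nW|\le8m_nW.$$

**Step 3: moments under both weights.** Let $w$ be either $1$ or $W/\mathbb EW$, and write $\mathbb E_w[\cdot]=\mathbb E[w\,\cdot]$. For even $p\ge2$, take $F=w(m_1-1)^{p-1}$ in (A.5) and $F=wm_2^{p-1}$ in (A.6). This gives
$$\mathbb E_w[(m_1-1)^p\hat\nu]\le\mathbb E_w\big[|m_1-1|^{p-1}(2+9m_1)+2(p-1)(m_1-1)^{p-2}m_2\big],\tag{A.7}$$
$$\mathbb E_w[m_2^p\hat\nu]\le\mathbb E_w\big[m_2^{p-1}(m_1+m_1^2)+(4p+6)m_2^p\big].\tag{A.8}$$
Let $X_1=(\mathbb E_w(m_1-1)^8)^{1/8}$ and $X_2=(\mathbb E_wm_2^4)^{1/4}$. Both are finite because $G\preceq I/\epsilon$. Use $p=8$ in (A.7) and $p=4$ in (A.8). By (A.3) and Hölder's inequality,
$$\frac\nu3X_1^2\le X_1(11+9X_1)+14X_2,\qquad\Big(\frac\nu3-22\Big)X_2\le(1+X_1)+(1+X_1)^2.$$
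Since $m_2\le m_1^2$, we have $X_2\le(1+X_1)^2$. The first inequality then forces $X_1\le1$ for large $\nu$. The second gives $X_2\le C/\nu$, and returning to the first gives $X_1\le C/\nu$. The case $w=1$ is the first claim of the lemma.

**Step 4: the inverse moment.** Let $\mathcal G=\{m_1\ge1/2,\ m_2\le64^{-2}\}$. By Step 3 and Markov's inequality, $\mathcal G$ has probability at least $1/2$ under the weight $W/\mathbb EW$. Hence $\mathbb EW\le2\,\mathbb E[W\mathbf 1_{\mathcal G}]$, and it suffices to bound $W$ on $\mathcal G$.

By the Schur complement formula,
$$\frac1{(Q^{-1})_{11}}=z_i^\top\tilde Gz_i,\qquad\tilde G=G-\frac{Gz_jz_j^\top G}{z_j^\top Gz_j}.$$
On $\mathcal G$, the eigenvalues $\gamma_n$ of $\tilde G$ lie in $[0,1/64]$ and sum to at least $m_1-\|G\|\ge1/4$. Concavity of the logarithm gives, for $u\ge0$,
$$\mathbb E_{z_i}e^{-uz_i^\top\tilde Gz_i}=\prod_n(1+2u\gamma_n)^{-1/2}\le(1+u/32)^{-8}.$$
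Integrating against $u^3\,du/6$ shows that $\mathbb E_{z_i}(z_i^\top\tilde Gz_i)^{-4}\le C$. The other diagonal entry of $Q^{-1}$ is handled in the same way. So $W\le C$ on $\mathcal G$, which proves the third claim.

**Step 5: the mean of $m_2$.** Equation (A.6) with $F=1$ gives $\mathbb E[m_2\hat\nu]=1+O(1/\nu)$. Next take $F=m_2$ in (A.4), multiply by $h_l$ and sum over $l$. We have
$$\sum_lh_l(h_l-q_{l1})=\hat\nu-\nu+\tau-h_i^2-h_j^2,\qquad0\le\sum_lh_l^2(1-q_{l1})\le\hat\nu.$$
Therefore
$$\big|\mathbb E[m_2(\hat\nu-\nu)]\big|\le\mathbb E[2m_2+m_1m_2+4m_3]+\mathbb E\big[m_2|m_1-1|\hat\nu\big].$$
The first term is $O(1/\nu)$, because $m_3\le m_1m_2$. The second is at most
$$\big(\mathbb E[m_2^2\hat\nu]\ \mathbb E[(m_1-1)^2\hat\nu]\big)^{1/2},$$
which is $O(1/\nu)$ by (A.7) and (A.8) with $p=2$. Hence $\nu\,\mathbb Em_2=1+O(1/\nu)$. ∎

### A.3 Proof of Lemma A.1

Let $E=Q-I$, $t=\operatorname{diag}(t_i,t_j)$ and $h=\operatorname{diag}(h_i,h_j)$. Let $\tilde T$ be the $\{i,j\}$ block of $T$. Since $Y^\top(A+YtY^\top)^{-1}Y=Q(I+tQ)^{-1}$,
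$$\tilde T=E(I+hE)^{-1}=E-Eh^{1/2}S^{-1}h^{1/2}E,\qquad S=I+h^{1/2}Eh^{1/2}.$$
Now $S=I-h+h^{1/2}Qh^{1/2}\succeq\min(1,\lambda_{\min}(Q))\,I$. Lemma A.2 therefore gives $\|S^{-1}\|_4\le C$.

Given $G$, the entries of $Q-m_1I$ are centered quadratic polynomials in Gaussian variables, with variance at most $2m_2$. The $L^8$ norm of such a polynomial is at most seven times its $L^2$ norm (Gaussian hypercontractivity; Janson, 1997, Chapter 5). Thus $\|E\|_8\le C\nu^{-1/2}$. Hölder's inequality yields
$$\|\tilde T-E\|_2\le\|E\|_8^2\,\|S^{-1}\|_4\le C/\nu,$$
$$\|\tilde T-E+EhE\|_1\le\|E\|_4^3\,\|S^{-1}\|_4\le C\nu^{-3/2}.$$

Given $G$, the means of $E_{ii}^2$, $E_{ij}^2$ and $E_{ii}E_{jj}$ are, respectively,
$$(m_1-1)^2+2m_2,\qquad m_2,\qquad(m_1-1)^2.$$
Lemma A.2 and the bound on $\|\tilde T-E\|_2$ now give the three second moments. Finally, $(EhE)_{ii}=h_iE_{ii}^2+h_jE_{ij}^2$, so
$$\mathbb ET_{ii}=\mathbb E(m_1-1)-\frac{2h_i+h_j}\nu+O(\nu^{-3/2}).$$
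This is $O(1/\nu)$. Exchanging $i$ and $j$ leaves $m_1$ unchanged, and subtracting gives the last claim. ∎

## Appendix B. Proofs of Theorems 4.1 and 5.1 and the Corollaries

### B.1 Theorem 4.1

Both models have effective ridge $\kappa$, and the wider one has spare width $\nu'=N'-D\ge\nu$. Let $V=sR$ and $V'$ be the variance terms in (2), and let $\bar f'$ be the mean of the wider model. Write $\Gamma=\int\Gamma_\kappa\,d\mu$, which is finite by (A.1).

Proposition 3.1 gives
$$V=\frac{\Gamma\,(1+O(\nu^{-1/2}))}{M-KD},\qquad V'=\frac{\Gamma\,(1+O(\nu^{-1/2}))}{M-K'D},$$
$$\|\bar f'-\bar f\|_\mu\le C\sqrt\Gamma/\nu\le C\sqrt{\delta V}.$$
Since $(M-KD)/(M-K'D)=1-g$,
$$|V'-(1-g)V|\le C\nu^{-1/2}sR\le C\sqrt{\delta s}\,R.$$
Since $\|\bar f-f_*\|_\mu\le\sqrt R$, the two squared biases differ by at most $C(\sqrt{\delta s}+\delta s)R$. Adding these estimates proves (3).

For (a), note that for $s\in[0,1]$,
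$$-gs+C\sqrt{\delta s}\le\min\Big(C\sqrt\delta,\ \frac{C^2\delta}{4g}\Big).$$
Moreover,
$$\sqrt\delta=\frac K{\sqrt{K\nu}},\qquad\frac\delta g=\delta+\frac K{(1-K'/K)D}.$$
Combining these with $\delta s\le\delta$ gives (4). For (b), the hypothesis with a sufficiently large constant makes the right side of (3) at most $gsR/2$. ∎

### B.2 Theorem 5.1

We have $g\ge0$ because $(N_k-D_k)/(M-D_k)\le N_k/M$. Let $\Gamma_k$ be the value of $\Gamma$ for $(\mathcal D_k,\kappa_k)$, and put
$$\bar V=\sum_k\frac{\omega_k^2\Gamma_k}{\nu_k},\qquad\zeta=\big(\min_k\nu_k\big)^{-1/2}\le\sqrt\delta.$$
By independence and Proposition 3.1, the ensemble has variance $V=(1+O(\zeta))\bar V$.

The components of the merged model are dependent, but Minkowski's inequality and Cauchy–Schwarz still give
$$\sqrt{V'}\le(1+C\zeta)\sum_k|\omega_k|\sqrt{\frac{\Gamma_k}{M-D_k}}\le(1+C\zeta)\sqrt{(1-g)\bar V}.$$
The two mean predictors differ in $L^2(\mu)$ by at most
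$$C\sum_k|\omega_k|\sqrt{\Gamma_k}/\nu_k\le C\sqrt{\delta\bar V}.$$
The argument of B.1 now gives both claims. ∎

### B.3 Corollaries 6.1 and 6.2

If $N\ge2P$, then $\nu\ge N/2$ at every ridge. Taking the infimum over $\lambda$ in Theorem 4.1(a) gives the upper bound of Corollary 6.1. Theorem 4.5 with $d=0$ shows that it is attained.

For the lower bound we may assume $K\le N$, since otherwise it is trivial. Because $\mathrm{df}_1<N$, every $\kappa>0$ is an effective ridge at both widths. So $\lambda\mapsto\lambda'$ is a bijection of $(0,\infty)$. Apply (3) with $g\le D/N\le P/N$ and take infima.

For Corollary 6.2, the inequality $2Nh_{2N}\le\mathrm{df}_1(\kappa)<N$ implies $\kappa>\eta_{2N}$. Hence $h_i\le\vartheta:=L/(L+1)$ for $i\ge\lceil N/2\rceil$, and $h_i^2\le\vartheta h_i$ for these indices. Fewer than $N/2$ indices remain, and each satisfies $h_i^2\le\vartheta h_i+1-\vartheta$. Summing gives $D\le\vartheta N+(1-\vartheta)N/2$. Thus $\nu\ge N/(2L+2)$ at every ridge, and Theorem 4.1(a) applies. ∎

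## Appendix C. Proof of Theorem 4.5

**The problem.** Use the linear kernel on $\mathbb R^{d+2}$. The training inputs are $x_p=\sqrt{\eta_p}\,e_p$, with
$$\eta_1=3,\qquad\eta_2=1/3,\qquad\eta_3=\dots=\eta_{d+2}=16(d+1).$$
The labels are $y_1=y_2=4/\sqrt3$ and $y_p=0$ otherwise. The test distribution is uniform on
$$x_+=(1,1,0,\dots,0),\qquad x_-=(3,1/3,0,\dots,0).$$

We have $\mathrm{df}_2(\kappa)\le d+2$ for all $\kappa$. For $\kappa\le2$, the large eigenvalues contribute at least $d-1/4$ and $\eta_1$ contributes at least $9/25$, so $\mathrm{df}_2(\kappa)\ge d$.

Since $\mathrm{df}_1(1)\le d+1<N$, some $\lambda>0$ gives the members effective ridge $1$. Then $d\le D\le d+5/8$, so $\nu\ge\nu_0$ and $D\le M/3$. Put $\nu'=M-D\ge K\nu$. Direct calculation gives
$$w:=\frac1\nu-\frac1{\nu'}\ge\frac1{2\nu},\qquad\frac1{K\nu}-\frac1{\nu'}=\frac{wD}M.\tag{C.1}$$

At $\kappa=1$, only the coordinates $i=1,2$ of $a$ and $v$ in (A.1) are nonzero. They are
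$$v=(1,1),\qquad a(x_+)=(\tfrac14,\tfrac34),\qquad a(x_-)=(\tfrac34,\tfrac14).$$
Also $h_1-h_2=1/2$ and $\Gamma_1(x_\pm)=9/4$.

Represent a function $f$ by the point $[f]\in\mathbb R^2$ whose coordinates are the half-sum and half-difference of $(f-f_1)(x_+)$ and $(f-f_1)(x_-)$. Then $\|f-\tilde f\|_\mu=\|[f]-[\tilde f]\|$. If $f-f_1=a_1p_1+a_2p_2$ for constants $p_1,p_2$, then
$$[f]=\Big(\frac{p_1+p_2}2,\ \frac{p_2-p_1}4\Big).$$

**The ridge path.** For $f=f_\kappa$ we have $p_i=(1-\kappa)(1+\eta_i)/(\eta_i+\kappa)$. These two numbers have the same sign and satisfy
$$p_2-p_1=p_1p_2/2.\tag{C.2}$$
Writing $[f_\kappa]=(\alpha,\beta)$, we obtain
$$0\le\beta=\frac{p_1p_2}8\le\frac{\alpha^2}8,\qquad|\alpha|\ge\frac{|1-\kappa|}{\max(1,\kappa)}.\tag{C.3}$$

**The two models.** By (A.2), Lemma A.1 and Proposition 3.1, the ensemble has mean and variance
$$[\bar f]=\Big(O(\nu^{-1}),\ \frac1{8\nu}+O(\nu^{-3/2})\Big),\qquad V=\frac9{4K\nu}+O(K^{-1}\nu^{-3/2}).\tag{C.4}$$
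Now give the single model any ridge, and let $\kappa$ be its effective ridge. We claim that its mean and variance satisfy
$$[\bar f']=\Big(\alpha+O(\nu^{-1}),\ \beta+\frac1{8\nu'}+O\big(|\alpha|/\nu+\nu^{-3/2}\big)\Big),\tag{C.5}$$
$$V'\ge\frac9{4\nu'}-C\big(|\alpha|/\nu+K^{-1}\nu^{-3/2}\big).\tag{C.6}$$
Its spare width is at least $\nu'-2\ge\nu$, so Appendix A applies at every $\kappa$. There are two cases.

- If $\kappa\in[1/2,2]$, the spare width is $\nu'+O(1)$. The quantities $a_iv_i$, $h_1-h_2$ and $\Gamma_\kappa$ differ from their values at $\kappa=1$ by $O(|\kappa-1|)=O(|\alpha|)$. The claims follow as (C.4) did.
- Otherwise $|\alpha|\ge1/2$. The products $a_iv_i=b_i\sqrt{\eta_i}\,y_i\kappa/(\eta_i+\kappa)^2$ are uniformly bounded. So (C.5) follows from $\mathbb ET_{ii}=O(1/\nu)$, and (C.6) follows from $V'\ge0$.

Write $R$ and $R'$ for the two risks. We use one of two targets, according to the size of $\delta=K/\nu$.

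**Large $\delta$.** Take $f_*=\bar f$. Then $0<R\le C/(K\nu)$.

If $|\alpha|\ge\nu^{-3/4}$, the first coordinates of $[\bar f]$ and $[\bar f']$ differ by at least $1/\nu$. Otherwise $\beta\le\nu^{-3/2}$, and the second coordinates differ by at least $w/8-C\nu^{-3/2}\ge1/(32\nu)$.

Hence $R'/R\ge c_1\delta$ at every ridge, for an absolute $c_1>0$. Put $\delta_1=\max(1,2/c_1)$. If $\delta\ge\delta_1$, then $\Delta\le2\delta$ and $R'/R\ge1+c_1\delta/2$, as required.

**Small $\delta$.** Suppose $\delta<\delta_1$. Take
$$[f_*]=(0,\rho),\qquad\rho=\frac{10D}M+A_0\sigma,\qquad\sigma=\frac1\nu+\frac1{\sqrt{K\nu}},$$
where the absolute constant $A_0\ge1$ is chosen below. If $\nu_0$ is large in terms of $A_0$, then $\rho\le7/2$, because $D/M\le1/3$.

Let $\xi=(\rho\nu^{-1/2}+\sigma)/\nu$. Expanding the squared biases and using (C.3)–(C.6) gives
$$R\le\rho^2-\frac\rho{4\nu}+\frac9{4K\nu}+C\xi,$$
$$R'\ge\Big(1-\frac\rho4\Big)\alpha^2-\frac{C|\alpha|}\nu+\rho^2-\frac\rho{4\nu'}+\frac9{4\nu'}-C\xi,$$
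with $C$ independent of $A_0$. Since $1-\rho/4\ge1/8$, the terms containing $\alpha$ sum to at least $-C/\nu^2\ge-C\xi$. This removes all dependence on the single model's ridge.

By (C.1) and $\rho-9D/M\ge\rho/10$,
$$R'-R\ \ge\ \frac w4\Big(\rho-\frac{9D}M\Big)-C\xi\ \ge\ \frac\rho\nu\Big(\frac1{80}-\frac C{\sqrt\nu}-\frac C{A_0}\Big).$$
Choose $A_0$, and then $\nu_0$, so that the last bracket is at least $1/160$. Since $\rho\ge\sigma$, (C.4) gives $0<R\le C\rho^2$. Thus $R'/R-1\ge c/(\rho\nu)$.

Because $\delta<\delta_1$, we have $\rho\nu\le C(D\nu/M+\delta^{-1/2})$. Also $M/(D\nu)=\delta+K/D$. Therefore
$$\frac{R'}R-1\ge c\min\Big(\delta+\frac KD,\ \sqrt\delta\Big)\ge c\Delta.$$
The last step uses $\Delta\le\delta+\min(2K/D,\sqrt\delta)$ and $\delta\le\sqrt{\delta_1\delta}$. Taking the infimum over the single model's ridge completes the proof. ∎

## Appendix D. Two Limiting Examples

**Unequal effective ridges.** The benefit of mixing penalties has been noted before (Didisheim et al., 2022), and the problem of Appendix C gives a simple instance. By (C.2), its ridge path lies on a hyperbola. The midpoint of two distinct points on the path therefore has positive distance from the path.

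Take this midpoint as the target. By Proposition 3.1, the risk of a two-member ensemble with those two effective ridges tends to zero as the widths grow. By (C.5) and the boundedness of $\alpha$, the tuned risk of a single ridge fit stays bounded away from zero.

**Non-Gaussian features.** Take one training point $x_1$ with $y_1=1$, and one test point $x$ with $f_*(x)=1$. Let each feature take the values $(\psi(x_1),\psi(x))=(1,1)$ with probability $1-p$, and $(L,0)$ with probability $p$. A model of width $N$ with $n$ features of the second kind predicts
$$\frac{N-n}{N-n+nL^2+N\lambda}.$$
For $L^2>M$, the single model has risk at least $(1-(1-p)^M)(1-M/L^2)^2$ at every ridge.

As $\lambda\to0$, a member has no error when $n=0$, and error at most one otherwise. So $R^K_*(N)\le(Mp+M^2p^2)/K^2$. Letting $p\to0$ and $L\to\infty$, the ratio $R^1_*/R^K_*$ has lower limit at least $K^2$, although $\nu\ge N-1$.
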